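# A SHORT PROOF OF UNIQUENESS FOR $(L_r,L_r,1)$-DECOMPOSITIONS WITH A SPARSE DICTIONARY REPRESENTATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Govindarajan, Epperly, and De Lathauwer on the uniqueness of $(L_r,L_r,1)$-decompositions whose terms may share rank-one components. The proof rests on one observation. If two polyadic decompositions are equal and their first two factor matrices have full column rank, then they remain equal after any homogeneous function, linear or not, is applied to the columns of the third factors. Sparse decoding is such a function, and applying it returns the block terms. No uniqueness theorem for tensor decompositions and no eigenvalue argument is needed. The proof also shows that non-degeneracy is required only of the competing decomposition.

**Key words.** tensor decompositions, sparse component analysis, blind source separation

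**AMS subject classifications.** 15A69, 15A23

## 1. Introduction.

An $(L_r,L_r,1)$-decomposition writes a tensor $\mathcal T\in\mathbb C^{I\times J\times K}$ as

$$\mathcal T=\sum_{r=1}^R H_r\otimes \boldsymbol m_r,\qquad \operatorname{rank}H_r=L_r>0,\quad \boldsymbol m_r\neq 0. \tag{1.1}$$

In the blind separation of sums of exponentials, $H_r$ is the Hankel matrix of a source and $\boldsymbol m_r$ is its mixing vector [3]. Uniqueness of (1.1) then means that the observations determine the sources.

Sources with a common pole produce matrices $H_r$ with a common rank-one component. Govindarajan, Epperly, and De Lathauwer [7] treat this situation by regarding (1.1) as a polyadic decomposition whose third factor is a product $C=M\Xi$ with $\Xi$ sparse. Their main theorem [7, Theorem 2.18] gives uniqueness even against decompositions with a different number of terms and different ranks.

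Their proof first reduces the problem to the matrix factorization $C=M\Xi$ [7, Lemma 2.12]. This reduction describes all canonical polyadic decompositions (CPDs) of $\mathcal T$ and checks that their ambiguities do not affect the $H_r$. It has two cases. One uses the uniqueness of the CPD, and the other, in which $C$ has proportional columns, uses a block-term uniqueness theorem from [2]. The matrix problem is then solved by characterizing a family of subspaces visible in $C$, together with their intersections.

**1.1. Contributions.** We show that the CPDs of $\mathcal T$ need not be described at all. In suitable bases, the equality of two polyadic decompositions is a list of equations with one term on each side, and any homogeneous function preserves such equations. The paper contains the following.

1. A substitution lemma (Lemma 2.5), proved by comparing coefficients. It replaces both cases of the reduction in [7] and the two tensor uniqueness theorems behind them.
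2. A proof of [7, Theorem 2.18] (Theorem 2.7 and Corollary 2.8). Its only other tool is the uniqueness of sparse solutions of a linear system, which takes one sentence to prove. We need only one implication in place of the subspace correspondence [7, Lemma A.5], and we do not need the intersection formula [7, Lemma A.6].
3. A slightly stronger statement, obtained at no extra cost: richness is assumed for one decomposition and non-degeneracy for the other. The source separation result [7, Theorem 3.4] follows in the same form (Corollary 3.1).

**1.2. Related work.** The theorem and the definitions in sections 2.1 and 2.2 are due to [7]. Our numbering and comparisons refer to the manuscript of June 2021, which contains the only proof of the theorem known to us.

Locating a dictionary column in several subspaces spanned by the data is an established idea [1, 6, 8], and Steps 2 and 3 of our proof shorten its use in [7]. The combinatorial part of the richness condition is the singleton intersection property of Garfinkle and Hillar [5]. The uniqueness of sparse solutions is the spark argument of Donoho and Elad [4].

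Decompositions with two factors of full column rank are well understood. Rhodes [11, Lemma 1] gives a concise treatment that allows proportional columns in the third factor, and Koiran and Oliveira [10, Theorem 1.3] prove uniqueness once such columns are grouped. The conclusion of our Step 1 is known from these results and from [2]. The arguments in [10, 11] choose generic combinations of slices and compare eigenspaces. There is also a proof of Jennrich's theorem by rank arguments [10, Appendix B], but that theorem excludes proportional columns.

The model for Lemma 2.5 is the familiar fact that $PD=D'P$ implies $Pf(D)=f(D')P$ for diagonal $D$ and $D'$. This is the reason that functions of diagonalizable matrices are well defined; see [9, Chapter 6] for background. We have not seen this device applied to sparse decoding in a tensor decomposition.

**1.3. Outline.** Section 2 gives the definitions and the complete proof. Section 3 deduces the result on source separation, and section 4 concludes.

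**Notation.** The columns of a matrix $A$ are $\boldsymbol a_n$, its column space is $\operatorname{Im}A$, and $A(\mathcal I,\mathcal J)$ is a submatrix, with a colon standing for all indices. We write $\#\mathcal I$ for cardinality and $\operatorname{nnz}$ for the number of nonzero entries. The Kruskal rank $\text{k-rank}\,M$ is the largest $k$, not exceeding the number of columns, such that any $k$ columns of $M$ are independent. The condition $\operatorname{spark}M>k$ means that every set of at most $k$ columns is independent. Finally, $[\![A,B,C]\!]:=\sum_n\boldsymbol a_n\otimes\boldsymbol b_n\otimes\boldsymbol c_n$.

## 2. Uniqueness of $(L_r,L_r,1)$-decompositions.

**2.1. Dictionary representations.** We begin with the objects to be compared.

**DEFINITION 2.1 (dictionary representation).** *Let $A\in\mathbb C^{I\times N}$, $B\in\mathbb C^{J\times N}$, $M\in\mathbb C^{K\times R}$, and $\Xi\in\mathbb C^{R\times N}$. Then $(A,B,M,\Xi)$ is a dictionary representation of the decomposition*

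$$[\![A,B,M\Xi]\!]=\sum_{r=1}^RH_r\otimes\boldsymbol m_r,\qquad H_r:=\sum_{n=1}^N\xi_{rn}\boldsymbol a_n\boldsymbol b_n^\top .$$

**DEFINITION 2.2 (consistency and equivalence).** *Representations $(A,B,M,\Xi)$ and $(\hat A,\hat B,\hat M,\hat\Xi)$, possibly with $\hat N\ne N$ and $\hat R\neq R$, are consistent if they give the same tensor. They are equivalent if $\hat R=R$ and, after reordering the terms, $\hat{\boldsymbol m}_r=\lambda_r\boldsymbol m_r$ and $\hat H_r=\lambda_r^{-1}H_r$ for nonzero scalars $\lambda_r$.*

If $A$ and $B$ have full column rank, then for every $\boldsymbol x\in\mathbb C^N$,

$$\operatorname{rank}\sum_n x_n\boldsymbol a_n\boldsymbol b_n^\top=\operatorname{rank}\big(A\operatorname{diag}(\boldsymbol x)B^\top\big)=\operatorname{nnz}(\boldsymbol x). \tag{2.1}$$

**2.2. Sparsity conditions.** Fix an integer $m\geqslant1$.

**DEFINITION 2.3 (non-degeneracy).** *The pair $(M,\Xi)$ is non-degenerate up to parameter $m$ if the following holds for $1\leqslant d\leqslant m$. Whenever $\#\mathcal J=d+1$ and $\Xi(:,\mathcal J)$ has more than $d$ nonzero rows, either*

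*(i) $\text{k-rank}\,\Xi(:,\mathcal J)<d$, or*

*(ii) $\operatorname{rank}\Xi(:,\mathcal J)=\operatorname{rank}M\Xi(:,\mathcal J)=d+1$.*

**DEFINITION 2.4 (richness).** *Let $\mathscr A$ consist of the sets $\mathcal I\subseteq\{1,\dots,R\}$ with $1\leqslant\#\mathcal I\leqslant m$ for which some set $\mathcal J$ of $\#\mathcal I+1$ column indices satisfies*

$$\text{k-rank}\,\Xi(\mathcal I,\mathcal J)=\#\mathcal I,\qquad \Xi(\mathcal I^c,\mathcal J)=0. \tag{2.2}$$

*Then $\Xi$ is sufficiently rich with parameter $m$ if each $\{r\}$, $1\leqslant r\leqslant R$, is the intersection of one or more members of $\mathscr A$.*

**2.3. The substitution lemma.** Call a map $f$ on $\mathbb C^K$ *homogeneous* if $f(\lambda\boldsymbol c)=\lambda f(\boldsymbol c)$ for all $\lambda\in\mathbb C$ and $\boldsymbol c\in\mathbb C^K$. It need not be additive or continuous.

**LEMMA 2.5.** *Suppose that $[\![A,B,C]\!]=[\![\hat A,\hat B,\hat C]\!]$, where $A$ and $\hat B$ have full column rank. Then every homogeneous $f:\mathbb C^K\to\mathbb C$ satisfies*

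$$\sum_i f(\boldsymbol c_i)\,\boldsymbol a_i\boldsymbol b_i^\top=\sum_j f(\hat{\boldsymbol c}_j)\,\hat{\boldsymbol a}_j\hat{\boldsymbol b}_j^\top. \tag{2.3}$$

*Proof.* By appending zero terms $\boldsymbol a\otimes0\otimes0$ on the left and $0\otimes\hat{\boldsymbol b}\otimes0$ on the right, we may assume that the $\boldsymbol a_i$ form a basis of $\mathbb C^I$ and the $\hat{\boldsymbol b}_j$ form a basis of $\mathbb C^J$. Write $\boldsymbol b_i=\sum_j\beta_{ij}\hat{\boldsymbol b}_j$ and $\hat{\boldsymbol a}_j=\sum_i\alpha_{ij}\boldsymbol a_i$. On comparing coefficients of $\boldsymbol a_i\hat{\boldsymbol b}_j^\top$, the hypothesis and the conclusion become, respectively,

$$\beta_{ij}\boldsymbol c_i=\alpha_{ij}\hat{\boldsymbol c}_j\qquad\text{and}\qquad\beta_{ij}f(\boldsymbol c_i)=\alpha_{ij}f(\hat{\boldsymbol c}_j)\qquad\text{for all }i,j.$$

Applying $f$ to the first equation gives the second. ∎

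The homogeneous map of most interest to us is the following.

**DEFINITION 2.6 (decoder).** *Let $\operatorname{spark}M>2m$. The decoder of $M$ is the map $\sigma:\mathbb C^K\to\mathbb C^R$ with $\sigma(\boldsymbol c)=\boldsymbol x$ if $\boldsymbol c=M\boldsymbol x$ and $\operatorname{nnz}(\boldsymbol x)\leqslant m$, and $\sigma(\boldsymbol c)=0$ if there is no such $\boldsymbol x$.*

This is well defined, since the difference of two such vectors $\boldsymbol x$ is a null vector of $M$ with at most $2m$ nonzero entries, and hence is zero. The decoder is homogeneous, because $\sigma(0)=0$ and multiplication by a nonzero scalar preserves $\operatorname{nnz}$. Directly from the definition,

$$\boldsymbol c\in\operatorname{Im}M(:,\mathcal I),\ \ \#\mathcal I\leqslant m\quad\Longrightarrow\quad \boldsymbol c=M\sigma(\boldsymbol c)\ \text{ and }\ \sigma(\boldsymbol c)\text{ is supported in }\mathcal I. \tag{2.4}$$

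**2.4. The uniqueness theorem.** We apply Lemma 2.5 twice, first to count columns and then to read off the matrices $H_r$.

**THEOREM 2.7.** *Let $(A,B,M,\Xi)$ and $(\hat A,\hat B,\hat M,\hat\Xi)$ be consistent dictionary representations, each having the properties:*

*(a) $A$ and $B$ have full column rank,*

*(b) $\operatorname{spark}M>2m$, and*

*(c) $\Xi$ has no zero row and has at most $m$ nonzero entries in each column.*

*If $\Xi$ is sufficiently rich with parameter $m$ and $(\hat M,\hat\Xi)$ is non-degenerate up to parameter $m$, then the two representations are equivalent.*

*Proof.* Put $C=M\Xi$ and $\hat C=\hat M\hat\Xi$, and let $\sigma$ and $\hat\sigma$ be the decoders of $M$ and $\hat M$.

*Step 1: the nonzero columns of $C$ and $\hat C$ agree up to order and scaling.* Given $\boldsymbol v\neq0$, let $f(\lambda\boldsymbol v)=\lambda$, and let $f=0$ off the line $\mathbb C\boldsymbol v$. This $f$ is homogeneous. Taking ranks in (2.3) and using (2.1), we see that $C$ and $\hat C$ have equally many nonzero columns on this line.

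*Step 2: for each $\mathcal I\in\mathscr A$ there is a set $\hat{\mathcal I}$ with*

$$\#\hat{\mathcal I}\leqslant m,\qquad\operatorname{Im}\hat M(:,\hat{\mathcal I})=\operatorname{Im}M(:,\mathcal I). \tag{2.5}$$

Let $d=\#\mathcal I$. By (b), the space $V=\operatorname{Im}M(:,\mathcal I)$ has dimension $d$. By (2.2), $C$ has $d+1$ columns of which any $d$ form a basis of $V$. By Step 1, so does $\hat C$; let $\hat{\mathcal J}$ index them. Then $\text{k-rank}\,\hat\Xi(:,\hat{\mathcal J})\geqslant d$ and $\operatorname{rank}\hat M\hat\Xi(:,\hat{\mathcal J})=d$, so both alternatives in Definition 2.3 fail. Hence the set $\hat{\mathcal I}$ of nonzero rows of $\hat\Xi(:,\hat{\mathcal J})$ has at most $d$ elements. Since $V\subseteq\operatorname{Im}\hat M(:,\hat{\mathcal I})$ and $\dim V=d$, these spaces are equal.

*Step 3: each $\boldsymbol m_r$ is proportional to a column of $\hat M$.* Let $\mathcal I$ range over members of $\mathscr A$ whose intersection is $\{r\}$. By (2.5) and (2.4), the vector $\hat\sigma(\boldsymbol m_r)$ is nonzero and is supported in every $\hat{\mathcal I}$. Choose an index $s$ in its support. By (2.5), $\hat{\boldsymbol m}_s$ lies in every $\operatorname{Im}M(:,\mathcal I)$. By (2.4), $\sigma(\hat{\boldsymbol m}_s)$ is therefore supported in $\{r\}$, and the nonzero vector $\hat{\boldsymbol m}_s=M\sigma(\hat{\boldsymbol m}_s)$ is a multiple of $\boldsymbol m_r$.

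*Step 4: the terms agree.* No two columns of $M$ are proportional, so distinct $r$ give distinct $s$ in Step 3. After reordering and rescaling the columns of $\hat M$, and compensating in the rows of $\hat\Xi$, we may assume that the first $R$ columns of $\hat M$ form $M$. By (c), the decoder of this $\hat M$ satisfies

$$\hat\sigma(\boldsymbol c_i)=\begin{bmatrix}\Xi(:,i)\\0\end{bmatrix},\qquad\hat\sigma(\hat{\boldsymbol c}_j)=\hat\Xi(:,j).$$

Take $f$ in (2.3) to be the $r$th coordinate of $\hat\sigma$. The result is $H_r=\hat H_r$ for $r\leqslant R$, and $0=\hat H_r$ for $R<r\leqslant\hat R$. No $\hat H_r$ vanishes, by (2.1) and (c). Thus $\hat R=R$, and the representations are equivalent. ∎

The theorem of [7] is a special case.

**COROLLARY 2.8** ([7, Theorem 2.18]). *Let $2\leqslant p\leqslant K$ and $m=\lfloor p/2\rfloor$. Suppose that $(A,B,M,\Xi)$ has the properties:*

*(1) $A$ and $B$ have full column rank,*

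*(2) $\text{k-rank}\,M\geqslant p$,*

*(3) $\Xi$ has no zero row and has between $1$ and $m$ nonzero entries in each column, and*

*(4) $(M,\Xi)$ is non-degenerate up to parameter $m$.*

*If $\Xi$ is sufficiently rich with parameter $m$, then every consistent representation with properties (1)–(4) is equivalent to $(A,B,M,\Xi)$.*

*Proof.* Since $p\geqslant 2m$, properties (1)–(3) give (a)–(c) for both representations. The competing one is non-degenerate by (4), so Theorem 2.7 applies. ∎

*Remark 2.9.* As in [7], the competing representation need not be rich, and its sizes $\hat N$ and $\hat R$ are unrestricted. Property (4) for $(M,\Xi)$ itself and the lower bound in (3) were not used.

## 3. Implications for blind source separation.

Suppose that we observe $Y=MS\in\mathbb C^{K\times T}$, where the rows of $S$ are nonzero sources

$$s_r(t)=\sum_{n=1}^N\xi_{rn}z_n^t,\qquad 0\leqslant t<T,$$

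with distinct poles $z_1,\dots,z_N$. The Hankel construction of [3, 7] turns Theorem 2.7 into a recovery result.

**COROLLARY 3.1.** *Let $Y=MS=\hat M\hat S$ be two factorizations of this form, each with its own poles and number of sources. Suppose that in each of them:*

*(I) every pole occurs in at most $m$ sources,*

*(II) $T$ is at least twice the number of poles, and*

*(III) the mixing matrix has spark greater than $2m$.*

*If $\Xi$ is sufficiently rich with parameter $m$ and $(\hat M,\hat\Xi)$ is non-degenerate up to parameter $m$, then the factorizations agree up to order and scaling of the sources.*

*Proof.* Let $I=\lfloor(T+1)/2\rfloor$ and $J=T+1-I$. Form the tensor with entries $y_k(i+j)$ for $0\leqslant i<I$ and $0\leqslant j<J$, where $y_k$ is the $k$th row of $Y$. It has the dictionary representation $(A,B,M,\Xi)$ with Vandermonde matrices $A=(z_n^i)$ and $B=(z_n^j)$, which have full column rank by (II). The second factorization gives a consistent representation in the same way. The two are equivalent by Theorem 2.7, and $H_r=(s_r(i+j))_{i,j}$ contains every sample of $s_r$. ∎

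*Remark 3.2.* A mixing matrix of full Kruskal rank has spark greater than $K$, so the choice $m=\lfloor K/2\rfloor$ yields [7, Theorem 3.4]. Moreover, if the true instance satisfies (I)–(III) and is non-degenerate, then a computed solution is certified by (I)–(III) and richness alone. Its own non-degeneracy need not be tested.

## 4. Conclusions and future work.

The uniqueness theorem of [7] follows from a comparison of coefficients and the uniqueness of sparse solutions. A homogeneous function supported on a line matches the columns of the third factors, and the decoder recovers the matrices $H_r$. Proportional columns need no separate treatment. Like the original theorem, the argument relies on the full column rank of the first two factors. It would be useful to know under which weaker conditions the identity (2.3) persists.
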